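# Ultrahigh-Dimensional Quantile Model Averaging without Sparsity: The Minimax Rate of the Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract** A marginal conditional quantile function has the correct coverage given its own covariate. This paper asks whether one forecast, built as a sum of marginal functions, can have nearly correct coverage with respect to exponentially many covariates at once. We assume independent and identically distributed data, with known bounds on the conditional density of the response and on the mean absolute error of an initial forecast. No sparsity, eigenvalue or model specification condition is imposed. Given $N$ uniformly bounded candidate functions with $\log N=o(n)$, we compute, in nearly linear time, weights that solve all $N$ population estimating equations of quantile regression with error $O_p(\sqrt{\log(nN)/n})$. The check risk exceeds that of the initial forecast by at most $O_p(1/n)$. Over any class of subpopulations with Vapnik–Chervonenkis dimension $d$, where $\log\log n\le d=o(n)$, the method attains the minimax coverage error $\sqrt{d/n}$. In particular, the rate $\sqrt{\log p/n}$ is attained over all rectangles defined by an index variable and one of $p\ge\log n$ covariates. In contrast, we give an example at level $3/4$ where $\ell_1$-penalized quantile regression has estimating-equation error at least $(\log p/n)^{1/4}$, up to a logarithmic factor, for every tuning parameter.

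**Keywords** Conditional coverage, minimax rate, model averaging, quantile prediction, ultrahigh-dimensional data

**MR(2010) Subject Classification** 62G08, 62G20, 62C20

## 1 Introduction

When the number of covariates $p$ grows exponentially with the sample size $n$, the joint regression function cannot be estimated without strong restrictions. Low-dimensional marginal regressions can still be estimated. This motivated [20] to forecast with a weighted average of marginal regressions, an approach carried to ultrahigh dimension in [6]. Quantile versions of semiparametric model averaging appear in [12, 23].

Guo, Lv, Yang, Tu and Tian [11] average marginal varying coefficient quantile functions and select the weights by SCAD-penalized quantile regression. Their aim is to predict without specifying the joint conditional quantile function. Their theory, however, assumes that only $o(\sqrt n)$ weights are nonzero, that these weights are not too small, and that the residual of the best average has conditional quantile zero. It leaves open what an average of marginal functions can guarantee when these assumptions fail.

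A natural requirement is coverage. A forecast of the $\tau$th quantile should exceed the response with probability $\tau$, both overall and within subpopulations defined by the covariates. Coverage given the whole covariate vector cannot be guaranteed nontrivially without assumptions [4], so one fixes a family of subpopulations or weight functions. The analogous requirement for means is called multiaccuracy [16, 18].

Quantile regression on the span of $N$ weight functions gives such coverage [10, 17]. Its error is of order $\sqrt{N/n}$, up to logarithms [2, 7], which is uninformative when $N>n$. The lower bound of [2] is only $\sqrt{d/n}$, where $d$ is the Vapnik–Chervonenkis (VC) dimension of the family, and $d\le\log_2N$ for $N$ sets. Boosting constructions [16, 18] depend logarithmically on $N$, but their proved sample sizes for error $\epsilon$ are of order $\epsilon^{-3}$ or larger; see [14]. Online algorithms [13, 14] reach the order $\epsilon^{-2}$, but they randomize each forecast. For conditional means, [22] removes this randomization up to logarithmic factors, using predictors that are not linear combinations of the weight functions. To our knowledge, the optimal rate has not been obtained for a single weighted average when $N\gg n$.

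This paper obtains that rate, assuming a bounded conditional density and an initial forecast with bounded mean absolute error. First, for bounded candidates, we construct one weight vector that solves all the population estimating equations up to $\sqrt{\log(nN)/n}$. It also satisfies an oracle inequality for the check risk with leading constant one. Second, we match the lower bound $\sqrt{d/n}$ up to a constant for every VC class with $\log\log n\le d=o(n)$. This gives the rate $\sqrt{\log p/n}$ for the subpopulations associated with the marginal models of [11]. Finally, we show by examples that the usual estimators can be polynomially slower. This applies to forecasts of bounded mean size that use $o(\sqrt n)$ covariates, and to $\ell_1$-penalized quantile regression with any tuning parameter.

The construction starts from a randomized forecast and concentrates it in stages, while nearly preserving its coverage. It draws on several known ideas: exponentiated gradient updates [19], accuracy certificates [21], recursive recentring for making Euclidean gradients small [1, 9], and variance reduction through gradient differences [8]. The new step is to use the whole randomized forecast of one stage as the control variate of the next. Its dispersion controls both the noise and the change in coverage, and the errors of the stages are summable.

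Section 2 describes the procedure and its properties. Section 3 treats coverage over classes of subpopulations, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Averaging Procedure without Sparsity

Let $Y$ be the response and $Z=(X^\top,U)^\top$, where $X\in\mathbb R^p$ and $U$ is a scalar index variable. We observe $n$ independent copies of $(Z,Y)$. Fix $\tau\in(0,1)$, let $m_\tau(Z)$ be a conditional $\tau$th quantile of $Y$, and put
$$\rho_\tau(u)=u\{\tau-I(u<0)\},\qquad \psi(y,t)=I(y\le t)-\tau .$$
Expectations involving a fitted forecast are taken over a new observation, with the training data held fixed.

### 2.1 Weighted Averages and Their Estimating Equations

Let $q_0(z)$ be an initial forecast, possibly zero, and let $h=(h_1,\dots,h_N)^\top$ be a vector of candidate functions. Both may have been fitted on a separate sample, on which we then condition. For $w\in\mathbb R^N$ put $q_w=q_0+w^\top h$, and define
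$$\mathcal L(q)=E\{\rho_\tau(Y-q(Z))-\rho_\tau(Y-q_0(Z))\},\qquad L(w)=\mathcal L(q_w),$$
$$\Gamma(w)=E\{h(Z)\psi(Y,q_w(Z))\}. \tag{2.1}$$
The $j$th coordinate of $\Gamma(w)$ is the coverage error of $q_w$ weighted by $h_j$. When $Y$ has a conditional density, $\Gamma$ is the gradient of the convex function $L$.

If $h$ consists of the constant and the marginal quantile functions, then $\Gamma(w)=0$ is the system that defines the optimal weights in [11]. If $h$ consists of functions $B_l(U)$ and $B_l(U)X_j$ for a spline basis $\{B_l\}$, then $w^\top h$ is a sum of marginal varying coefficient functions. We use the following conditions.

- **(C1)** For some $b\ge1$, we have $|h_j|\le b$ and $Eh_j^2(Z)\le1$ for all $j$.
- **(C2)** The conditional density of $Y$ given $Z$ exists and is at most $\kappa$.
- **(C3)** $E|q_0(Z)-m_\tau(Z)|\le M$, where $M$ is chosen so that $\kappa M\ge1$.

Condition (C1) holds with $b=1$ after bounded candidates are rescaled. Larger values of $b$ allow normalized indicators of small groups. Condition (C2) requires neither smoothness nor a lower bound for the density. Condition (C3) imposes no moment restriction on the errors. The bounds $b$, $\kappa$ and $M$ are taken as known. The candidates may be arbitrarily dependent, and $m_\tau$ need not be close to their span.

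### 2.2 Estimation of the Weights

The basic operation is a *run*. It takes a centre $c\in\mathbb R^N$, a radius $R$, a step size $\eta$ and a block of $T$ observations, and returns a list $(w_1,\dots,w_T)$ of weight vectors. Let $\mathcal A=\{\pm e_1,\dots,\pm e_N\}$ be the signed coordinate vectors. For $t=1,\dots,T$, define a probability vector $\pi_t$ on $\mathcal A$ and compute
$$\pi_t(a)\propto\exp\Big(-\eta\sum_{s<t}a^\top g_s\Big),\qquad u_t=\sum_{a\in\mathcal A}\pi_t(a)a, \tag{2.2}$$
$$w_t=c+Ru_t,\qquad g_t=h(Z_t)\zeta_t .$$
In a run *without reference*, $\zeta_t=\psi(Y_t,q_{w_t}(Z_t))$. In a run *with reference list* $\nu$,
$$\zeta_t=\psi(Y_t,q_{w_t}(Z_t))-\psi(Y_t,q_{w_t'}(Z_t)), \tag{2.3}$$
where $w_t'$ is a fresh uniform draw from $\nu$. We write $\bar w(\nu)$ for the mean of a list $\nu$.

Given $\delta\in(0,1)$, set
$$A=\lceil\log_{32}(128b^2\kappa M)\rceil,\qquad \ell=\log(6nN^2/\delta),\qquad \xi=8\sqrt{(A+2)\ell/n}.$$
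Suppose that $b\xi\le1$, and let
$$\lambda=34(A+2)\xi,\qquad J=\lfloor\log_8\{1/(b\xi)\}\rfloor,\qquad K=A+J. \tag{2.4}$$
For $k=0,\dots,K$, let
$$j_k=\max(k-A,0),\qquad \xi_k=2^{-j_k}\xi,\qquad V_k=8^{-j_k}. \tag{2.5}$$
Take disjoint blocks of observations of sizes $T_k=\lceil32\ell V_k/\xi_k^2\rceil$. The proof shows that $\sum_kT_k\le n$. A run on block $k$ uses the step size $\eta_k=\xi_k/(16V_k)$.

**Step 1.** On block $0$, make a run with centre $0$ and without reference for each radius $2^{-i}M/\xi$, $0\le i\le\lceil\log_2(n\kappa M/\xi)\rceil$. Let $R_0$ be the smallest radius for which $\|T_0^{-1}\sum_tg_t\|_\infty\le\lambda$, or the largest radius if there is none. Let $\nu_0$ be its list.

**Step 2.** For $k=1,\dots,K$, make a run on block $k$ with centre $\bar w(\nu_{k-1})$, radius $R_k=32^{-k}R_0$ and reference list $\nu_{k-1}$. Call the output $\nu_k$.

**Step 3.** Return $\hat w=\bar w(\nu_K)$ and predict by $q_{\hat w}$.

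A forecast drawn at random from $\nu_0$ already has small coverage error. The mean of $\nu_0$ need not share this property, because $\Gamma$ is nonlinear. Step 2 therefore replaces the list by more concentrated lists with almost the same average coverage. The difference (2.3) vanishes unless $Y_t$ falls between the two forecasts. Its variance bound decreases as the lists concentrate, so the later runs are more accurate although they use fewer observations.

### 2.3 Theoretical Properties

**Theorem 2.1** *Suppose that conditions (C1)–(C3) hold and $b\xi\le1$. With probability at least $1-\delta$,*

(i) $\displaystyle\max_{1\le j\le N}\big|E[h_j(Z)\{I(Y\le q_{\hat w}(Z))-\tau\}]\big|\le3\lambda$;

(ii) $\displaystyle L(\hat w)\le\inf_{w\in\mathbb R^N}\{L(w)+16\lambda\|w\|_1\}+\frac{4\lambda}{n\kappa}$.

*Here $\lambda=272(A+2)^{3/2}\sqrt{\ell/n}$. Given the values $h(Z_i)$ and $q_0(Z_i)$, the procedure uses $O(nN\log(n\kappa M))$ arithmetic operations.*

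For bounded $b$ and $\kappa M$, the error in (i) is of order $\sqrt{\log(nN/\delta)/n}$. It involves no bound on the sparsity or the norm of a solution of $\Gamma(w)=0$.

Taking $w=0$ in (ii) shows that this coverage costs almost nothing in prediction error. For example, $q_0$ may be the SCAD average of [11], fitted on a separate sample. Any upper bound for its check risk then passes to $q_{\hat w}$ with the additional term $4\lambda/(n\kappa)$, while (i) holds whether or not the sparse model is correct.

The extension to discrete responses is raised in [11, Section 6]. The same argument gives the following result for binary data.

**Corollary 2.2** *Let $Y\in\{0,1\}$ and suppose that (C1) holds. Take $q_0=0$, $\kappa=1/4$, $M=4$ and $\psi(y,t)=e^t/(1+e^t)-y$, and define $L$ with the logistic loss $\log(1+e^t)-yt$. If $b\xi\le1$, then with probability at least $1-\delta$ we have $\|\Gamma(\hat w)\|_\infty\le3\lambda$, and the inequality in Theorem 2.1 (ii) holds.*

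## 3 Simultaneous Coverage over Subpopulations

### 3.1 Classes of Finite VC Dimension

For a class $\mathcal G$ of subsets of the predictor space, define the coverage error
$$\Delta_{\mathcal G}(q)=\sup_{B\in\mathcal G}\big|P\{Y\le q(Z),\,Z\in B\}-\tau P(Z\in B)\big|.$$
We assume that $\mathcal G$ is pointwise measurable. Its indicators may span a space of infinite dimension.

**Theorem 3.1** *Suppose that (C2) and (C3) hold, $n\ge3$, and $\mathcal G$ has VC dimension $d\ge1$. Put $d_*=d+\log(\delta^{-1}\log n)$. There are positive constants $c$ and $C$, depending only on $\kappa M$, with the following properties.*

(i) *If $d_*\le cn$, one can construct $\hat q\in q_0+\operatorname{span}\{I_B:B\in\mathcal G\}$ such that, with probability at least $1-\delta$,*
$$\Delta_{\mathcal G}(\hat q)\le C\sqrt{d_*/n},\qquad \mathcal L(\hat q)\le C/(n\kappa).$$

(ii) *If $d_*\log^4n\le cn$, one can construct a possibly different forecast $\hat q$ of this form such that, with probability at least $1-\delta$, we have $\mathcal L(\hat q)\le C/(n\kappa)$ and*
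$$\big|P\{Y\le\hat q(Z)\mid Z\in B\}-\tau\big|\le C\log^2n\,\sqrt{\frac{d_*}{nP(Z\in B)}}$$
*for all $B\in\mathcal G$ of positive probability.*

In (ii), the error on each subpopulation is governed by its own expected sample size, however the subpopulations overlap.

### 3.2 Marginal Subpopulations

Let $\mathcal G_p$ consist of all sets $\{X_j\in I_1,\ U\in I_2\}$, where $1\le j\le p$ and $I_1,I_2$ are intervals. The true marginal quantile function $Q_\tau(Y\mid X_j,U)$ has exact coverage on the sets with that particular $j$. The next result treats all $j$ together.

**Corollary 3.2** *Suppose that (C2) and (C3) hold, $n\ge3$, $p\ge\max(2,\log n)$ and $\log(p/\delta)\le cn$. In time polynomial in $n$ and $p$, one can compute a forecast*
$$\hat q(Z)=q_0(Z)+\sum_{j=1}^p\hat f_j(X_j,U)$$
*such that, with probability at least $1-\delta$,*
$$\Delta_{\mathcal G_p}(\hat q)\le C\sqrt{\log(p/\delta)/n},\qquad \mathcal L(\hat q)\le C/(n\kappa).$$
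*The positive constants $c$ and $C$ depend only on $\kappa M$.*

**Remark 3.3** A forecast that equals $+\infty$ with probability $\tau$ and $-\infty$ otherwise, independently of $(Z,Y)$, has perfect coverage and no predictive value. The results above exclude such behaviour. The fitted forecast is a fixed function of $Z$, and its check risk is controlled.

## 4 Lower Bounds

### 4.1 Minimax Optimality

The following bound is essentially that of [2]. We include a short proof to show that it holds under (C2) and (C3), with $q_0=0$, $\kappa=2$ and $M=1$.

**Proposition 4.1** *Suppose that $\mathcal G$ shatters $d$ points, where $1\le d\le n$. For every estimator $\hat q$, there is a distribution with $Y\in[0,1]$ and conditional density at most $2$ under which*
$$P\Big\{\Delta_{\mathcal G}(\hat q)\ge\frac{\min(\tau,1-\tau)}{64}\sqrt{\frac dn}\Big\}\ge\frac18 .$$

Hence, for fixed $\tau$ and fixed $\delta<1/8$, Theorem 3.1 (i) is minimax optimal up to a constant when $d\ge\log\log n$. The class $\mathcal G_p$ shatters $\lfloor\log_2p\rfloor$ points, as one sees by letting the covariates list all binary patterns on these points. Thus Corollary 3.2 is also optimal. In this minimax sense, restricting the forecast to a sum of marginal functions loses nothing in the rate of coverage.

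### 4.2 Sparse and Penalized Averages

We first consider forecasts that discard most of the covariates.

**Proposition 4.2** *Let $1\le s<p$. Let $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $U$ be independent, and let $Y=(s+1)^{-1/2}\sum_{j\le s+1}X_j+\varepsilon$. If $q$ depends only on $U$ and at most $s$ covariates, and $E|q(Z)|\le M_1$, then $\Delta_{\mathcal G_p}(q)\ge c/\sqrt s$, where $c>0$ depends only on $M_1$.*

For the model sizes $s=o(\sqrt n)$ considered in [11], this error is of larger order than $n^{-1/4}$. Allowing an $\ell_1$ penalty to choose a larger model does not restore the optimal rate either.

**Theorem 4.3** *Let $\tau=3/4$, $p\ge n$ and $\log p\le n^\varrho$ for a fixed $\varrho\in(0,1)$. There are distributions with $|X_j|\le1$, $|Y|\le2$ and conditional density at most $1$ for which the following holds with probability tending to one. For every $\mu\ge0$, every minimizer $(\tilde w_0,\tilde w)$ of*
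$$n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-w_0-w^\top X_i)+\mu\|w\|_1 \tag{4.1}$$
*satisfies, with $X_0=1$ and a constant $c>0$,*
$$\max_{0\le j\le p}\big|E\{X_j\psi(Y,\tilde w_0+\tilde w^\top X)\}\big|\ge\frac{c}{\sqrt{\log n}}\Big(\frac{\log p}{n}\Big)^{1/4}.$$

The statement is simultaneous in $\mu$, so it covers cross-validation and information criteria. On the same distributions, Theorem 2.1 gives a linear forecast with error of order $\sqrt{\log p/n}$. The obstruction is that a penalty weak enough to fit the signal also fits noise, which produces the undercoverage bias studied in [3].

## 5 Conclusions

Under a density bound and a bound on the initial error, a sum of marginal functions can have the minimax coverage error with respect to exponentially many covariates. This requires neither sparse weights nor a correct model, and it has a negligible cost in check risk.

The results concern coverage and relative risk. They do not assert that the forecast converges to $m_\tau$. The numerical constants are large and have not been optimized, and no numerical study is reported. We do not know whether the logarithmic factors in Theorem 3.1 (ii), or the dependence on $\kappa M$, can be removed.

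## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and a bar denotes an average over the steps of a run. Put $\Psi(z,t)=E\{\psi(Y,t)\mid Z=z\}$. The upper bounds use only three properties of the loss.

- **(P1)** The function $\psi(y,\cdot)$ is nondecreasing, $|\psi|\le1$, and $|\psi(y,t)-\psi(y,s)|\le1$.
- **(P2)** The function $\Psi(z,\cdot)$ is $\kappa$-Lipschitz.
- **(P3)** $L(w)=E\int_{q_0(Z)}^{q_w(Z)}\Psi(Z,t)\,dt\ge-M$ for all $w$.

For the check loss, (P2) follows from (C2), and (P3) follows from $L(w)\ge\mathcal L(m_\tau)\ge-E|q_0-m_\tau|$.

For a list $\nu$, let $E_\nu$ denote the average over $w'\in\nu$. Define
$$\Gamma(\nu)=E_\nu\Gamma(w'),\qquad D(\nu)=E_\nu\big[\Gamma(w')^\top\{w'-\bar w(\nu)\}\big],$$
$$L_\nu(w)=E_\nu\{L(w)-L(w')-\Gamma(w')^\top(w-w')\}.$$
The function $L_\nu$ is convex and nonnegative, with gradient $\Gamma(w)-\Gamma(\nu)$. By Jensen's inequality,
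$$L_\nu(\bar w(\nu))\le D(\nu). \tag{A.1}$$
A nondecreasing $\kappa$-Lipschitz function $F$ satisfies $\int_s^t\{F(r)-F(s)\}dr\ge\{F(t)-F(s)\}^2/(2\kappa)$ for all $s,t$. Consequently,
$$E_\nu E\{\Psi(Z,q_w(Z))-\Psi(Z,q_{w'}(Z))\}^2\le2\kappa L_\nu(w). \tag{A.2}$$

In any run, let $\mathcal F_{t-1}$ denote the past before step $t$, and put $\gamma_t=E(g_t\mid\mathcal F_{t-1})$. Without reference, $\gamma_t=\Gamma(w_t)$, and we set $v_t=1$. With reference $\nu$, $\gamma_t=\Gamma(w_t)-\Gamma(\nu)$, and we set
$$v_t=\min\{1,\ b\sqrt{2\kappa L_\nu(w_t)}\}.$$
In both cases,
$$\max_jE(g_{tj}^2\mid\mathcal F_{t-1})\le v_t. \tag{A.3}$$
Indeed, the bound $1$ follows from $|\zeta_t|\le1$ and (C1). In a run with reference, (P1) gives
$$E(\zeta_t^2\mid\mathcal F_{t-1},Z_t,w_t')\le|\Psi(Z_t,q_{w_t}(Z_t))-\Psi(Z_t,q_{w_t'}(Z_t))|.$$
The Cauchy–Schwarz inequality, $Eh_j^4\le b^2$ and (A.2) then give (A.3).

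**Lemma A.1** *Let $g_1,\dots,g_T\in\mathbb R^N$ be adapted, with $\|g_t\|_\infty\le b$ and conditional means $\gamma_t$. Suppose that (A.3) holds for some predictable $v_t$. Define $u_t$ by (2.2), with $0<2\eta b\le1$. For every $x>0$, with probability at least $1-6N^2e^{-x}$, both*
$$T^{-1}\sum_tu_t^\top\gamma_t+\|\bar\gamma\|_\infty\qquad\text{and}\qquad\|\bar g-\bar\gamma\|_\infty$$
*are at most $x/(\eta T)+4\eta\bar v$.*

*Proof* For $a\in\mathcal A$,
$$\frac{\pi_t(a)}{\pi_{t+1}(a)}=\sum_{a'\in\mathcal A}\pi_t(a')\exp\{\eta(a-a')^\top g_t\}.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional expectation of this ratio is at most $\exp\{\eta(a-u_t)^\top\gamma_t+4\eta^2v_t\}$. Successive conditioning and $\pi_1(a)/\pi_{T+1}(a)\ge1/(2N)$ yield
$$E\exp\Big[\sum_t\{\eta(u_t-a)^\top\gamma_t-4\eta^2v_t\}\Big]\le2N.$$
Markov's inequality and a union bound over $a$ give the first assertion, outside an event of probability $4N^2e^{-x}$. In the same way,
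$$E\exp\Big[\sum_t\{\eta a^\top(g_t-\gamma_t)-\eta^2v_t\}\Big]\le1.$$
This gives the second assertion, outside an event of probability $2Ne^{-x}$. □

The next lemma is deterministic. We state it for a general norm because Theorem 3.1 needs a second one.

**Lemma A.2** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ whose dual satisfies*
$$\|E\{h(Z)\phi(Z)\}\|_*\le4\{E\phi^2(Z)\}^{1/2} \tag{A.4}$$
*for all square integrable $\phi$. Take any $\xi\in(0,1/b]$, and retain $A$, (2.4) and (2.5). Carry out Steps 1–3 with any block sizes and any $u_t$ satisfying $\|u_t\|\le1$, using $\|\cdot\|_*$ in the test of Step 1. Suppose that every run on block $k$ satisfies*
$$\mathcal R:=T_k^{-1}\sum_tu_t^\top\gamma_t+\|\bar\gamma\|_*\le\xi_k\Big(\frac12+\frac y4\Big),\qquad y=\max(1,\bar v/V_k), \tag{A.5}$$
*and that every run on block $0$ satisfies $\|\bar g-\bar\gamma\|_*\le\xi$. Then $\|\Gamma(\hat w)\|_*\le3\lambda$, and for all $w$,*
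$$L(\hat w)\le L(w)+16\lambda\|w\|+4\lambda/(n\kappa).$$

*Proof* Note that $A\ge2$, so $\lambda\ge136\xi$. For any run with radius $R$ and output $\nu$, the difference $\Gamma(w_t)-\gamma_t$ does not depend on $t$. Therefore
$$D(\nu)=RT^{-1}\sum_t\gamma_t^\top(u_t-\bar u)\le R\,\mathcal R. \tag{A.6}$$

*The first block.* Here $y=1$ and $\mathcal R\le\xi$. Convexity and (P3) give $Ru_t^\top\gamma_t\ge L(w_t)\ge-M$. For the largest radius $R=M/\xi$, it follows that $\|\bar\gamma\|_*\le2\xi$ and $\|\bar g\|_*\le3\xi$. Hence some radius passes the test, and
$$\|\Gamma(\nu_0)\|_*\le\lambda+\xi,\qquad D(\nu_0)\le R_0\xi\le M. \tag{A.7}$$

*The later blocks.* For $1\le j\le J+1$, the definition of $A$ gives
$$2\kappa b^2R_{A+j-1}\xi_{A+j-1}\le2\kappa b^2M\,32^{-A}64^{1-j}\le64^{-j}. \tag{A.8}$$
We prove by induction that $D(\nu_k)\le R_k\xi_k$. Consider block $k\ge1$, and write $\nu=\nu_{k-1}$. Convexity of $L_\nu$ gives $R_ku_t^\top\gamma_t\ge L_\nu(w_t)-L_\nu(\bar w(\nu))$. By (A.1) and the induction hypothesis,
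$$T_k^{-1}\sum_tL_\nu(w_t)+R_k\|\bar\gamma\|_*\le R_k\mathcal R+R_{k-1}\xi_{k-1}. \tag{A.9}$$
Suppose that $y>1$. Then $k>A$, because $\bar v\le1$. Jensen's inequality, (A.9), (A.5) and (A.8) show that
$$y^2V_k^2=\bar v^2\le2\kappa b^2R_{k-1}\xi_{k-1}\Big(\frac32+\frac y4\Big)\le V_k^2\Big(\frac32+\frac y4\Big).$$
Thus $y\le2$ in all cases, and $\mathcal R\le\xi_k$. Now (A.6) completes the induction. Since $L_\nu\ge0$, (A.9) also gives
$$\|\Gamma(\nu_k)-\Gamma(\nu_{k-1})\|_*=\|\bar\gamma\|_*\le33\xi_{k-1}. \tag{A.10}$$

*The final average.* By (A.8) and the definition of $J$,
$$2\kappa D(\nu_K)\le b^{-2}64^{-J-1}\le\xi^2.$$
Combining (A.1), (A.2) and (A.4), we obtain $\|\Gamma(\hat w)-\Gamma(\nu_K)\|_*\le4\xi$. Since $\sum_k\xi_k\le(A+2)\xi$, (A.7) and (A.10) yield
$$\|\Gamma(\hat w)\|_*\le\lambda+\xi+33(A+2)\xi+4\xi\le3\lambda.$$

*The risk.* By convexity,
$$L(\hat w)-L(w)\le3\lambda\|\hat w-w\|\quad\text{for all }w. \tag{A.11}$$
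Also, $\|\hat w-\bar w(\nu_0)\|\le\sum_{k\ge1}R_k\le R_0/31$, so $\|\hat w\|\le32R_0/31$. The risk bound follows from (A.11) if $\|w\|\ge R_0/4$. It also follows if $R_0$ is the smallest radius of the grid, which is at most $1/(n\kappa)$.

In the remaining case, $\|w\|<R_0/4$ and the radius $R_0/2$ failed the test. Its list $\nu'$ therefore satisfies $\|\Gamma(\nu')\|_*\ge\lambda-\xi$. For any run on block $0$, with radius $R$ and output $\nu$, and any vector $z$, convexity and $\mathcal R\le\xi$ give
$$L(\bar w(\nu))-L(z)\le R\xi-(R-\|z\|)\|\Gamma(\nu)\|_*.$$
Apply this to $\nu'$ with $z=w$, and to $\nu_0$ with $z=\bar w(\nu')$. Adding (A.11) at the point $\bar w(\nu_0)$, we find
$$L(\hat w)-L(w)\le R_0\Big(\frac\xi2-\frac{\lambda-\xi}4+\xi+\frac{3\lambda}{31}\Big)\le0.$$
This completes the proof. □

*Proof of Theorem 2.1* We have $V_k\ge8^{-J}\ge b\xi$. Hence $\eta_kb\le1/16$ and $32\ell V_k/\xi_k^2\ge1$. It follows that
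$$\sum_kT_k\le64\ell\xi^{-2}\sum_k2^{-j_k}\le64(A+2)\ell\xi^{-2}=n.$$
Since $\xi\ge n^{-1/2}$ and $\kappa M\le32^A$, the total number of runs is at most
$$N_{\rm r}=6A+2+2\log_2n. \tag{A.12}$$
Moreover $N_{\rm r}\le n$, because $\xi\le1$ implies $n\ge64(A+2)$.

Apply Lemma A.1 with $x=\ell$ to each run, conditionally on the earlier blocks. The total failure probability is at most $6nN^2e^{-\ell}=\delta$. Since
$$\ell/(\eta_kT_k)\le\xi_k/2,\qquad 4\eta_k\bar v=\xi_k\bar v/(4V_k),$$
the hypotheses of Lemma A.2 on the runs hold for the $\ell_1$ norm. Condition (A.4) follows from (C1). This proves (i) and (ii).

Each step of a run costs $O(N)$ operations. Block $0$ is used $O(\log(n\kappa M))$ times and every other block once, which gives the operation count. □

*Proof of Corollary 2.2* Properties (P1) and (P2) hold with $\kappa=1/4$. The logistic loss is nonnegative and equals $\log2$ at zero, so (P3) holds. The preceding proof applies without change. □

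*Proof of Theorem 3.1* Write $P(B)$ for $P(Z\in B)$, and let $P_0$ be the empirical distribution of the first $\lfloor n/2\rfloor$ predictors. We use two standard facts.

First, the relative VC inequalities [5, Theorem 5.1] and Sauer's lemma imply that, with probability at least $1-\delta/2$,
$$P(B)\le2P_0(B)+r,\qquad P_0(B)\le2P(B)+r,\qquad r=\frac{C\{d\log(en/d)+\log(2/\delta)\}}n. \tag{A.13}$$
This holds simultaneously for all members of $\mathcal G$ and all symmetric differences of two members. We condition on the first subsample and on this event.

Second, by [15], a subfamily of $\mathcal G$ that is $\epsilon$-separated for the distance $P_0(B\triangle B')$ has at most $e(d+1)(2e/\epsilon)^d$ members.

(i) Take $b=1$ and $\xi=C_1\sqrt{d_*/n}$. For $C_1$ large and then $c$ small, we have $r\le\xi/2$ and $n^{-1/2}\le\xi\le1$. Let $H$ be the largest integer with $2^{-H}\ge\xi$. For $0\le i\le H$, let $\mathcal N_i$ be a maximal $2^{-i-3}$-separated subfamily. Then $\log|\mathcal N_i|\le Cd(i+1)$.

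Arrange the candidates in levels. Level $0$ consists of $I_B$, $B\in\mathcal N_0$. Level $i\ge1$ consists of $I_B-I_{B'}$, where $B\in\mathcal N_i$ and $B'$ is a fixed nearest member of $\mathcal N_{i-1}$. By (A.13), a candidate at level $i$ has second moment at most $2^{-i}$. Split each vector $w$ into its levels $w^{(i)}$, and use the dual norms
$$\|w\|=\max_i\|w^{(i)}\|_1,\qquad \|\gamma\|_*=\sum_i\|\gamma^{(i)}\|_\infty.$$
Condition (A.4) holds because $\sum_i2^{-i/2}<4$. Every $I_B$, $B\in\mathcal G$, is the sum of one candidate from each level and a remainder of $L^1(P)$ norm at most $2^{-H-2}+r\le\xi$. Therefore
$$\Delta_{\mathcal G}(q_w)\le\|\Gamma(w)\|_*+\xi. \tag{A.14}$$

With $N_{\rm r}$ from (A.12), put
$$\alpha_i=\frac1{(i+1)(i+2)},\qquad V_{ki}=\min(2^{-i},V_k),\qquad \ell_i=\log\frac{12N_{\rm r}|\mathcal N_i|^2}{\alpha_i\delta}.$$
Then $\sum_i\alpha_i\le1$ and $\ell_i\le Cd_*(i+1)$. On block $k$, compute each $u_t^{(i)}$ separately by (2.2), with step size $\alpha_i\xi_k/(16V_{ki})$. This step size is at most $1/16$, because $V_{ki}\ge\xi$. Take
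$$T_k=\Big\lceil\max_i\frac{32\ell_iV_{ki}}{\alpha_i^2\xi_k^2}\Big\rceil.$$
Since $\max_i(i+1)^5\min(2^{-i},8^{-j})\le C(j+1)^58^{-j}$, we have
$$\sum_kT_k\le Cd_*\xi^{-2}\sum_k(j_k+1)^52^{-j_k}\le n/2$$
for $C_1$ large. Thus the blocks fit into the second subsample.

At level $i$, the conditional second moments are at most $\min(2^{-i},v_t)$. The average of these bounds is at most $yV_{ki}$, with $y$ as in (A.5). Apply Lemma A.1 with $x=\ell_i$ to each level of each run. Outside an event of probability $\delta/2$, both quantities in that lemma are at most $\alpha_i\xi_k(1/2+y/4)$. Summing over $i$ verifies the hypotheses of Lemma A.2. That lemma, with $w=0$, and (A.14) prove (i).

(ii) Choose one member of $\mathcal G$ for each trace on the first subsample. There are at most $(n+1)^d$ such representatives. Use the candidates
$$h_B=I_B/\sqrt{2P_0(B)+r_0},\qquad r_0=C_2d_*\log^2n/n,$$
with $b=r_0^{-1/2}$. Apply Theorem 2.1 to the second subsample, with $\delta/2$ in place of $\delta$. Here $A+2\le C\log n$ and $\ell\le Cd_*\log n$. For $C_2$ large and then $c$ small, we have $\max(r,\xi^2)\le r_0\le1$. Thus (C1) holds and $b\xi\le1$. Moreover,
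$$\lambda\le C\lambda_*,\qquad \lambda_*=\log^2n\,\sqrt{d_*/n}\le1,$$
which gives the risk bound.

Any $B\in\mathcal G$ and its representative $B'$ satisfy $P(B\triangle B')\le r$ and $P_0(B')\le2P(B)+r$. Hence
$$|E\{I_B(Z)\psi(Y,\hat q(Z))\}|\le3\lambda\sqrt{4P(B)+3r_0}+r.$$
If $P(B)\ge\lambda_*^2$, the right side is at most $C\lambda_*\sqrt{P(B)}$, and we divide by $P(B)$. If $P(B)<\lambda_*^2$, the asserted bound is trivial. □

*Proof of Corollary 3.2* The class $\mathcal G_p$ has at most $p(s+1)^4$ traces on any $s$ points. Its VC dimension is therefore at most $C\log p$, and $d_*\le C\log(p/\delta)$. Apply Theorem 3.1 (i) and collect the indicators belonging to each $j$. The traces can be enumerated, and the separated subfamilies found greedily, in polynomial time. □

*Proof of Proposition 4.1* Let $Z$ be uniform on the shattered points $z_1,\dots,z_d$. Put
$$\tau_*=\min(\tau,1-\tau),\qquad \omega=\frac{\tau_*}4\sqrt{\frac dn},\qquad \Lambda(y)=\min\Big(\frac y\tau,\frac{1-y}{1-\tau}\Big).$$
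For $\sigma\in\{-1,1\}^d$, give $Y$ the distribution function $F_{\sigma_a}(y)=y+\sigma_a\omega\Lambda(y)$ on $[0,1]$ at the point $z_a$. The densities lie in $[3/4,5/4]$. For $t\in[0,1]$,
$$|F_1(t)-\tau|+|F_{-1}(t)-\tau|=2\max\{|t-\tau|,\omega\Lambda(t)\}\ge\omega,$$
and the lower bound extends to all real $t$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the samples is at most $(n/d)(4/3)(2\omega/\tau_*)^2=1/3$. Their total variation distance is therefore below $1/2$. Let
$$S=d^{-1}\sum_a\min\{|F_{\sigma_a}(\hat q(z_a))-\tau|,\ \omega\}.$$
Pairing neighbouring sign vectors shows that the average of $E_\sigma S$ over $\sigma$ is at least $\omega/4$. Since $S\le\omega$, some $\sigma$ has $P_\sigma(S\ge\omega/8)\ge1/8$. The class $\mathcal G$ picks out both the points with positive error and those with negative error, so $\Delta_{\mathcal G}(\hat q)\ge S/2$. □

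*Proof of Proposition 4.2* Choose $j\le s+1$ such that $q$ does not depend on $X_j$. Put $a=(s+1)^{-1/2}$ and $W=q(Z)-a\sum_{i\le s+1,\,i\ne j}X_i$. Then $W$ is independent of $X_j$, and $P(|W|\le2M_1+2)\ge1/2$. With $\Phi$ the standard normal distribution function,
$$P(Y\le q\mid X_j\le0)-P(Y\le q\mid X_j>0)=E\{\Phi(W+a|X_j|)-\Phi(W-a|X_j|)\}\ge ca.$$
The last step restricts the expectation to $|W|\le2M_1+2$ and $1/2\le|X_j|\le1$. Both conditioning events belong to $\mathcal G_p$ and have probability $1/2$. Hence $\Delta_{\mathcal G_p}(q)\ge ca/4$. □

*Proof of Theorem 4.3* Let $d=\lfloor\log p/\log n\rfloor$. Let $H$ be the smallest power of two not less than $(n/d)^{3/4}(\log n)^{-1/4}$, and put $m=n/(2dH)$. For large $n$,
$$(2H)^d\le p,\qquad H\log n\asymp m^3,\qquad \frac1m\asymp\frac1{\sqrt{\log n}}\Big(\frac{\log p}n\Big)^{1/4}.$$
Also, $m/\log n\to\infty$ and $m^2/n\to0$.

*The distribution.* There are two special states, $+$ and $-$, each of probability $1/4$. There are also $dH$ cells $(l,i)$, with $l\le d$ and $i\le H$, each of probability $m/n$. The response is uniform on $[1,2]$ in state $+$, on $[-2,-1]$ in state $-$, and on $[-3/4,1/4]$ in every cell.

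Let $\mathcal S$ consist of the rows of the Sylvester–Hadamard matrix of order $H$ and their negatives. For each $(s_1,\dots,s_d)\in\mathcal S^d$, define a covariate equal to $s_l(i)$ in cell $(l,i)$ and to $\pm\beta$ in state $\pm$. The remaining covariates are zero. The number $\beta$ is chosen below.

*The sample quantiles.* Let $m_a$ be the number of observations in cell $a$. Chernoff's and Hoeffding's inequalities, with a union bound over the cells, show that $\max_a|m_a/m-1|\to0$ in probability. They also show that, with probability tending to one, every sample $3/4$-quantile of every cell is at most $C\sqrt{\log n/m}$ in absolute value.

On this event, let $\theta=(\theta_{li})$ be a vector of such quantiles. By Parseval's identity, the Hadamard coefficients of each $\theta_l\in\mathbb R^H$ have $\ell_1$ norm at most $C\sqrt{H\log n/m}\le C_3m$. Set $\beta=1/(C_3m+1)$.

If $t\ge1/\beta$ and $|w_0|\le1$, each $(\theta_l-w_0\mathbf 1)/t$ lies in the convex hull of $\mathcal S$. Multiplying the product of the $d$ mixing distributions by $t$ gives a vector $w$ such that
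$$w\ge0,\qquad \|w\|_1=t,\qquad w_0+w^\top X=\theta\ \text{ on the cells}. \tag{A.15}$$
Its forecasts in the special states are $w_0\pm\beta t$.

The coverage of the largest sample quantile in cell $a$ is distributed as the $(\lfloor3m_a/4\rfloor+1)$th of $m_a$ uniform order statistics. Call this coverage $W_a$. Given the counts, the $W_a$ are independent, have variances $O(1/m)$, and satisfy
$$E(W_a\mid m_a)-\frac34=\frac{1/4-\operatorname{frac}(3m_a/4)}{m_a+1}.$$
For distinct cells $a,a'$ and $(r,r')\in\{0,1,2,3\}^2\setminus\{(0,0)\}$, with $\mathrm i=\sqrt{-1}$,
$$\big|E\,\mathrm i^{\,rm_a+r'm_{a'}}\big|=\big|1+(m/n)(\mathrm i^r+\mathrm i^{r'}-2)\big|^n\le e^{-m/2}$$
for large $n$. By Chebyshev's inequality, each residue modulo $4$ is thus taken by a fraction $1/4+o_p(1)$ of the counts. The average of $\operatorname{frac}(3m_a/4)$ therefore tends to $3/8$. The conditional variance of the average of the $W_a$ is $O(1/n)=o(m^{-2})$. Consequently, with probability tending to one,
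$$\frac1{dH}\sum_aW_a-\frac34\le-\frac1{9m}. \tag{A.16}$$
None of these events depends on $\mu$.

*The minimizers.* Fix a minimizer of (4.1). Let $e_+$ and $e_-$ be its coverage errors in the two special states, and let $e$ be its average coverage error over the cells. The intercept and the two covariates that are constant over the cells give the moments
$$\frac{e_++e_-}4+\frac e2,\qquad \frac{\beta(e_+-e_-)}4\pm\frac e2. \tag{A.17}$$
If one of them exceeds $\beta/40$ in absolute value, the assertion holds.

Otherwise $|e_+-e_-|\le1/10$ and $|e_++e_-|\le1/5$, so the coverage in each special state lies strictly between $0$ and $1$. Let $t$ be the sum of the weights on the nonzero covariates. Then $\tilde w_0+\beta t\in(1,2)$ and $\tilde w_0-\beta t\in(-2,-1)$. Hence $t>1/\beta$ and $|\tilde w_0|<1$.

The vector in (A.15), with $w_0=\tilde w_0$, has the same forecasts in the special states and no larger penalty. It also minimizes the empirical loss in every cell. The given minimizer must therefore equal a sample quantile in every cell. By (A.16), $e\le-1/(9m)$. One of the last two moments in (A.17) is then at least $1/(18m)$ in absolute value. This completes the proof. □
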